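# Nearly Optimal Timing of Moving Target Defense in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A moving target defense (MTD) must decide which configuration to use next and how long to keep it. Li and Zheng modeled this joint decision as a Stackelberg game on $n$ configurations. Their value iteration spends $O(n^2\log n)$ time on every configuration and every candidate period in every iteration. We show that, for fixed accuracy and up to logarithmic factors, the whole game can be solved in the time of one such subproblem. Suppose that $1/\epsilon$ and the ratio of the longest to the shortest permitted period are polynomial in $n$. Then a randomized algorithm finds a stationary strategy within a factor $1+\epsilon$ of optimal, using $O(n^2\epsilon^{-3}\,\mathrm{polylog}\,n)$ arithmetic operations and evaluations of the expected attack loss. Migration costs and attack time distributions are arbitrary. Any such algorithm must read $\Omega(n^2)$ migration costs.

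## I. Introduction

A persistent attacker who can study a fixed system will eventually compromise it. Moving target defense limits the value of such study by changing addresses, platforms or software over time. Each change has a cost, so the defender has to weigh unpredictability against the expense of moving.

Li and Zheng [1] captured this tradeoff in a game where the defender commits to a transition matrix and to one defense period per configuration. They obtain a nearly optimal strategy by value iteration, after requiring every transition probability to be at least some $\alpha>0$ and restricting the periods to $K$ grid points. Their main structural result holds when $\alpha$ is small enough, and solves the Min-Max problem for one configuration and one period in $O(n^2\log n)$ time.

The limitation of this approach is its dependence on the number of configurations. One sweep of value iteration costs $O(n^3K\log n)$, and no explicit bound on the number of sweeps is given. A faster Min-Max routine does not settle the matter, because a sweep carries information only one migration ahead, while a good strategy may follow a route of $n$ migrations.

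In this paper, we replace sweeps by steps that change the value of a whole set of configurations at once. About $n$ such steps, each taking about $n$ amortized time, solve a coarse version of the problem. A scaling argument and a reweighting argument then turn coarse solutions into accurate ones.

Our contributions are as follows, where $\tilde O$ hides powers of $\log n$.

- We compute a $(1+\epsilon)$-optimal stationary strategy in randomized time $\tilde O(n^2/\epsilon^3)$, provided that $1/\epsilon$ and the ratio of the period bounds are polynomial in $n$ (Theorem 1). The comparison is with all stationary strategies, including those with real-valued periods and several recurrent classes. The bound does not depend on mixing times or on the magnitudes of the costs.
- For positive attack losses, we solve the Min-Max problem of [1] exactly in $O(n)$ time for every feasible $\alpha$ (Proposition 5).
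- We show that $\Omega(n^2)$ time is necessary, so Theorem 1 is optimal up to logarithmic factors for fixed $\epsilon$ (Proposition 6).

Section II discusses earlier work, and Section III states the model. Section IV gives the algorithms and their analysis. Section V proves the lower bound, and Section VI concludes.

## II. Related Work

Stackelberg models of MTD have used independent migrations [3] and Markovian migrations with a fixed period [4]. Timing was added in [1]. Li, Shen and Zheng [2] later removed the lower bound $\alpha$ and allowed several general-sum attacker types. They prove convergence of a value iteration whose steps are mixed integer quadratic programs. Our running time applies to the attacker of [1], not to that larger class.

With a fixed period, the model is a repeated game with switching costs [5], and such single-controller games reduce to linear programming [6]. With $K$ periods, a cutting-plane method [7] applied to the $n$-variable dual takes about $n^3K$ operations. That approach remains preferable at very high accuracy. We know of no published subcubic bound for a relative error guarantee.

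We formulate the game as a circulation problem. Separable flow costs can be minimized in almost-linear time [8], and linear costs in near-linear time [9]. Our cost is not separable, since it contains a maximum over the arcs leaving each configuration. Multicommodity methods [10] handle costs that couple different flows, whereas our coupled terms belong to the same flow.

Several ingredients come from the flow literature. Lazy updates paid for by a barrier appear in [8], and descent along cuts in [11], [12]. Expander decompositions were used to detect changing edges of dense graphs in [13]. We also use cost scaling [14], multiplicative weights with variable steps [15], and the idea of refining a crude flow approximation [16]. The new points are a potential that controls all the maxima within $\tilde O(n)$ cut steps, and the two reductions that make its coarse guarantee sufficient.

## III. MTD Game Model and Problem Formulation

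### A. System Model

We use the model of [1].

**System Configurations:** The set $S$ has $n\ge2$ configurations. Moving from $i$ to $j$ costs $m_{ij}\ge0$, and $i=j$ is allowed.

**Defense Model:** A stationary strategy $\mu$ assigns to each $i$ a distribution $\mathbf p_i=(p_{ij})_j$ of the next configuration and a length $\tau_i\in[\underline\tau,\overline\tau]$ of the next period. We choose units so that $\underline\tau=1$, and write $R=\overline\tau/\underline\tau$.

**Attack Model:** Compromising $j$ takes a random time $a_j$. A correct guess of $j$ causes the expected loss $w_j(\tau)=\mathbb E[(\tau-a_j)^+]$, which is nondecreasing in $\tau$. The attacker knows $\mu$ and the previous configuration, and makes the most damaging guess. The defender's stage cost is
$$c_i=\max_j p_{ij}w_j(\tau_i)+\sum_jp_{ij}m_{ij}.$$

### B. Defender's Problem

The time-average cost from $s_0$ is
$$C_\mu(s_0)=\limsup_{k\to\infty}\frac{c_{s_0}+\dots+c_{s_k}}{\tau_{s_0}+\dots+\tau_{s_k}}.$$
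Almost surely it equals $\sum_i\pi_ic_i/\sum_i\pi_i\tau_i$, where $\pi$ is the stationary distribution of the recurrent class that the chain enters. Let $C^*$ be the minimum of this ratio over all strategies and all their stationary distributions. We call $\mu$ *$(1+\epsilon)$-optimal* if $C_\mu(s_0)\le(1+\epsilon)C^*$ almost surely for every $s_0$.

Time counts arithmetic operations on reals, random draws, and evaluations of $w_j$. "With high probability" (w.h.p.) means failure probability $n^{-c}$ for any chosen constant $c$. We write $z^+=\max(z,0)$ and $z^-=(-z)^+$.

## IV. Nearly Optimal MTD Strategies

**Theorem 1.** *Let $0<\epsilon\le1$, and suppose that $R$ and $1/\epsilon$ are at most $n^{O(1)}$. A $(1+\epsilon)$-optimal stationary strategy can be computed w.h.p. in time $\tilde O(n^2/\epsilon^3)$.*

We assume $\epsilon\le1/20$ and prove the ratio $1+20\epsilon$, which suffices after rescaling $\epsilon$. Flows on arcs are nonnegative. We write $\mathrm{ex}_x(i)$ for the net outflow of a flow $x$ at $i$, and call $x$ a *circulation* if $\mathrm{ex}_x=0$.

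We use four published results, in which $E$ denotes the number of edges. The randomized ones succeed w.h.p. They are called polynomially often, so we assume that all calls succeed.

- **(T1)** [17], [18]. Consider an unweighted graph on $n$ vertices under adaptive edge insertions and deletions. In $\tilde O(1)$ amortized time per update, one can explicitly maintain a partition of its edges into subgraphs $H$ with $\tilde O(n)$ vertices in total and with the following property. At least $\chi\min\{\mathrm{vol}_H(A),\mathrm{vol}_H(A^c)\}$ edges of $H$ leave any vertex set $A$. Here $\mathrm{vol}_H$ is the sum of degrees in $H$, and $\chi=1/\mathrm{polylog}\,n$.
- **(T2)** [19], [20]. Consider a connected undirected graph with a polynomially bounded ratio of capacities. In $\tilde O(E)$ time one can compute a weighted tree whose leaves are the vertices. For every vertex set $A$, the minimum tree cut separating $A$ from the other leaves is between $1$ and $\mathrm{polylog}\,n$ times the capacity of the cut $A$. In the same time, one can route a given demand with at most twice the minimum congestion.
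- **(T3)** [21]. In $\tilde O(E)$ time a flow can be split into a circulation and an acyclic flow, preserving integrality. A maximum flow can be computed in $\tilde O(E^2)$ time.
- **(T4)** [22]. Let $x$ be a strongly connected circulation with polynomially bounded integer entries, and let $(\mathcal Lh)_i=\sum_{e:i\to j}x_e(h_i-h_j)$. If $\sum_if_i=0$, then for any constant $c$ one can find $h$ with $\|\mathcal Lh-f\|_\infty\le n^{-c}\|f\|_1$ in $\tilde O(E)$ time.

Recall also that an acyclic flow $x$ is a sum of simple paths of total weight $\|\mathrm{ex}_x\|_1/2$.

### A. Approximation and Transformation

Keep the $K=\tilde O(1/\epsilon)$ periods in $[1,R]$ that are powers of $1+\epsilon$. For each $i,j\in S$ and each such $\tau$, create an arc $e$ from $i$ to $j$ with $t_e=\tau$, $m_e=m_{ij}$ and $w_e=w_j(\tau)$. The $n$ arcs with the same $(i,\tau)$ form a *group* $g$. Define
$$\mathrm{cost}(x)=\sum_g\max_{e\in g}w_ex_e+m\cdot x.$$

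**Proposition 1.** *(a) Some nonzero circulation has $\mathrm{cost}(x)\le(1+\epsilon)C^*\,t\cdot x$. (b) Given a nonzero circulation with $\mathrm{cost}(x)\le\lambda\,t\cdot x$, one can compute in $\tilde O(n^2K)$ time a stationary strategy whose cost is at most $(1+3\epsilon)\lambda$ from every initial state.*

*Proof.* For (a), take a strategy and a distribution $\pi$ attaining $C^*$. Round each $\tau_i$ down to the grid and put flow $\pi_ip_{ij}$ on the corresponding arc. No stage cost increases, and time shrinks by a factor of at most $1+\epsilon$.

For (b), scale so that $t\cdot x=1$. Let $N=n^2K$ and $\xi=\epsilon/(2nRN)$. Round $x$ down to multiples of $\xi$ and discard the acyclic part by (T3). The cost does not increase, and the time lost is at most $N\xi R+N\xi nR\le\epsilon$. Dividing by $\xi$ gives an integer circulation. Cost and time add over its strongly connected components, so we may keep one component $S'$ whose ratio is $\lambda'\le\lambda/(1-\epsilon)$.

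A group $g$ with total flow $X_g>0$ defines a control, with distribution $\mathbf p_g=(x_e/X_g)_{e\in g}$, period $\tau_g$ and stage cost $c_g$. Put
$$f_i=\sum_{g\text{ at }i}X_g(c_g-\lambda'\tau_g).$$
Then $\sum_if_i=0$ and $\|f\|_1\le2\lambda'/\xi$. Find $h$ with $\|\mathcal Lh-f\|_\infty\le\epsilon\lambda'$, using (T4), or Gaussian elimination if $|S'|\le\sqrt n$. For $i\in S'$,
$$\sum_{g\text{ at }i}X_g(c_g-\lambda'\tau_g+\mathbf p_g\cdot h-h_i)=f_i-(\mathcal Lh)_i\le\epsilon\lambda'.$$
Since $X_g\ge1$ and $\tau_g\ge1$, some control at $i$ satisfies $c_g+\mathbf p_g\cdot h-h_i\le(1+\epsilon)\lambda'\tau_g$. Choose it, and move into $S'$ from every other state. Averaging under any stationary distribution cancels $h$ and bounds the cost by $(1+\epsilon)\lambda'\le(1+3\epsilon)\lambda$. ∎

The next three subsections concern a more general object. A *network* is a directed multigraph on $S$ whose arcs have real *gains* $b_e$ and *weights* $w_e>0$, and are partitioned arbitrarily into groups. For a flow $x$, a value vector $V$ and an arc $e$ from $i$ to $j$, put
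$$\ell(x)=\sum_g\max_{e\in g}w_ex_e,\qquad r_e=b_e+V(i)-V(j),\qquad \mathrm{load}_g(V)=\sum_{e\in g}\frac{r_e^+}{w_e}.$$
Every circulation satisfies
$$b\cdot x=r\cdot x\le\ell(x)\max_g\mathrm{load}_g(V).\tag{1}$$
A nonzero circulation is *profitable* if $b\cdot x\ge\ell(x)$. Our goal is to find either a profitable circulation or a value vector whose loads are all at most about one.

### B. Value Iteration on Sets

We first treat gains that are bounded above by a constant.

**Proposition 2.** *Let a network have $N$ arcs, with $b_e\le2$ and with $N,|b_e|,w_e,1/w_e\le n^{O(1)}$. In time $\tilde O(N+n^2)$ one can find w.h.p. either*

- *a vector $V$ with $\|V\|_\infty\le5n$ and all loads at most $200$, or*
- *a nonzero circulation with $(b+2)\cdot x\ge\ell(x)$.*

The algorithm needs a data structure for cuts. Let $\partial A$ be the set of arcs with exactly one end in $A$.

**Lemma 1.** *Consider a connected multigraph with $n+1$ vertices, $N\le n^{O(1)}$ arcs, and arc values $\bar x_e\in[n^{-O(1)},n^{O(1)}]$. After $\tilde O(N)$ preprocessing, one can change a value in $\tilde O(1)$ amortized time and perform the following operations, where $q=\mathrm{polylog}\,n$.*

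*(a) In $\tilde O(n)$ time, build a weighted tree containing the vertices. For every $A$, the least weight $\hat x(A)$ of tree edges separating $A$ from the other vertices satisfies $\bar x(\partial A)\le\hat x(A)\le q\,\bar x(\partial A)$.*

*(b) Given a nontrivial cut $A$ and $\tilde O(n)$ time for preparation, draw independent arcs of $\partial A$ with probabilities proportional to $\bar x_e$, in $\tilde O(1)$ time each w.h.p.*

*Proof.* Ignore loops. Merge the arcs between two vertices into one undirected edge, and keep their values in a balanced search tree. For each $k$, apply (T1) to the edges with total value in $(2^{k-1},2^k]$. There are $O(\log n)$ such classes. Put
$$\mathrm{star}(A)=\sum_H2^{k(H)}\min\{\mathrm{vol}_H(A),\mathrm{vol}_H(A^c)\}.$$
Then $\bar x(\partial A)\le\mathrm{star}(A)\le(2/\chi)\,\bar x(\partial A)$.

For (a), replace each $H$ by a new center, joined to each of its vertices $i$ with capacity $2^{k(H)}\deg_H(i)$. The resulting graph has $\tilde O(n)$ edges. Its minimum cut separating $A$ from the other original vertices is $\mathrm{star}(A)$. Apply (T2) to it.

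For (b), choose $H$ in proportion to its term in $\mathrm{star}(A)$, and then a uniformly random edge endpoint on its side of smaller volume. If the edge crosses the cut, accept it with probability equal to its value divided by $2^{k(H)}$. Accepted edges have the required distribution, and each trial succeeds with probability at least $\chi/2$. Finally choose an arc within the accepted edge in proportion to $\bar x_e$. ∎

**The Potential:** Fix $U=n^{O(1)}$ that bounds the numbers in Proposition 2 and is at least $100(N+2n)$. Add a root $o$, with arcs $o\to i$ and $i\to o$ for every $i\in S$. Each root arc has gain $-4n$ and weight $U^{-3}$, and is a group by itself. From now on $N$ includes these arcs. Set
$$L=\lceil5\log_2U\rceil,\quad\nu=\frac1{100NL},\quad\eta=\frac1{100Lq},\quad\Delta=\frac\eta{2L},\quad\omega=\frac1{400n}.$$
Define $B(z)=\mathrm{sgn}(z)\ln(1+|z|)$ and
$$\phi(z)=\begin{cases}z+\dfrac1{L-1},&z\ge0,\\[2mm]\dfrac{(1-z)^{1-L}}{L-1},&z<0.\end{cases}$$
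The function $\phi$ is continuously differentiable, with $z^+\le\phi(z)\le z^++1$ and $0<\phi'\le1$. Differentiation shows that
$$\ln\phi(z),\ \ln\phi'(z)\text{ and }\ln(1+|z|)\text{ are }L\text{-Lipschitz functions of }B(z).\tag{2}$$
We also have
$$(z+2)^+\phi'(z)\ge\phi(z)-2^{1-L},\qquad(z+2)^-\phi'(z)\le2^{1-L}.\tag{3}$$
Indeed, $(z+2)\phi'\ge\phi$ for $z\ge-1$. For $z<-1$, both $\phi$ and $|z+2|\phi'$ are at most $2^{1-L}$.

For $e\in g$, let $\delta_e=1+w_e/|g|$ and $z_e=r_e/\delta_e$. The choice of $L$ gives
$$2^{1-L}\sum_{e\in g}\delta_e/w_e\le1.\tag{4}$$
Define the smoothed loads, their norm, and the potential by
$$Y_g=1+\sum_{e\in g}\frac{\delta_e\phi(z_e)}{w_e},\qquad Q=\Big(\sum_gY_g^L\Big)^{1/L},$$
$$\Psi=\ln Q+\nu\Big(\sum_eB(z_e)+\sum_g|g|\ln Y_g\Big).$$
Note that $\mathrm{load}_g\le Y_g\le Q$. The second term of $\Psi$, which we call the barrier, will pay for keeping the data up to date. With $u_g=Y_g^{L-1}/Q^L$, the derivative of $\Psi$ with respect to $r_e$ is
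$$x_e=\Big(u_g+\frac{\nu|g|}{Y_g}\Big)\frac{\phi'(z_e)}{w_e}+\frac{\nu}{\delta_e(1+|z_e|)}.\tag{5}$$
We regard $x$ as a flow. Lowering $V$ on a set $A$ decreases $\Psi$ at rate $\mathrm{ex}_x(A)=\sum_{i\in A}\mathrm{ex}_x(i)$.

**Stored Values:** We cannot recompute (5) in every iteration, so we store possibly outdated values $\bar z_e$. Let $\tilde Y_g$ and $\tilde Q$ be computed exactly from them. These can be maintained in $\tilde O(1)$ time per change of some $\bar z_e$. We also store copies $\bar Y_g,\bar Q$ of $\tilde Y_g,\tilde Q$. Formula (5), evaluated at $\bar z_e,\bar Y_g,\bar Q$, defines $\bar x_e$. We maintain $\mathrm{ex}_{\bar x}$, and keep $\bar x$ in the structure of Lemma 1.

> **Algorithm 1: Value iteration on sets** ($c$ is a large constant)
>
> 1. Set $V=0$ and initialize all stored values exactly.
> 2. If $\bar Q\le100$, return $(V(i)-V(o))_{i\in S}$.
> 3. Build the tree of Lemma 1 and find $A$ maximizing $\mathrm{ex}_{\bar x}(A)-\hat x(A)/(5q)$.
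> 4. If the maximum is at most $\omega$, return the circulation constructed in Step 4 below.
> 5. Lower $V$ by $\Delta$ on $A$.
> 6. Draw $\lceil cL\hat x(A)/\nu\rceil$ arcs of $\partial A$ by Lemma 1. Then set $\bar z_e=z_e$ for each drawn arc.
> 7. Overwrite each copy $\bar Y_g$ or $\bar Q$ that differs from $\tilde Y_g$ or $\tilde Q$ by a factor of more than $e^{3\eta}$.
> 8. Recompute the affected $\bar x_e$ and go to line 2.

Line 3 optimizes over two-colorings of the tree, so dynamic programming solves it in $\tilde O(n)$ time.

*Proof of Proposition 2.* We analyze the run for as long as the following invariant holds at the start of each iteration:
$$|B(z_e)-B(\bar z_e)|\le\Delta\quad\text{for all }e.\tag{6}$$
Step 3 shows that w.h.p. it never fails.

**Step 1: Accuracy of the stored values.** View line 5 as a continuous motion. Since $\delta_e\ge1$ and $B'\le1$, the difference in (6) stays below $2\Delta=\eta/L$ during this motion. By (2), the numbers $\phi(z_e)$, $\phi'(z_e)$ and $1+|z_e|$ are within a factor $e^\eta$ of their values at $\bar z_e$. Thus $Y_g,Q$ are within a factor $e^\eta$ of $\tilde Y_g,\tilde Q$, and within $e^{4\eta}$ of $\bar Y_g,\bar Q$. By (5), $x_e$ is within a factor $e^{8L\eta}$ of $\bar x_e$, which gives
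$$|x_e-\bar x_e|\le\bar x_e/(10q).\tag{7}$$

**Step 2: Progress.** By (7) and the test in line 4, the potential decreases during line 5 at a rate of at least
$$\mathrm{ex}_{\bar x}(A)-\frac{\bar x(\partial A)}{10q}\ge\omega+\frac{\hat x(A)}{10q}.\tag{8}$$

We claim that $|V(i)-V(o)|\le4n+1$ at the start of every iteration. Initially $V=0$ and $Y_g\le U^2$ for every group, using (4) for the root arcs. Hence initially $Q\le2U^2$.

If the claim holds before an iteration, then $|V(i)-V(o)|\le4n+2$ throughout it. In this region $|r_e|\le2U$ and $1\le Y_g\le U^5$. The barrier therefore has absolute value at most $7\nu N\ln U<1/10$. Since $\Psi$ has only decreased, $Q\le2e^{1/5}U^2\le U^3$. A root arc then has $r_e\le U^{-3}Q\le1$, which proves the claim.

The same bounds give $\nu/(4U)\le x_e\le3U^3$, so Lemma 1 applies. They also show that $\Psi$ varies by only $O(\log n)$. Summing (8), we obtain
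$$\text{number of iterations}=\tilde O(n),\qquad\sum_{\text{iterations}}\hat x(A)=\tilde O(1).\tag{9}$$

**Step 3: The invariant and the running time.** In one iteration, $B(z_e)$ changes only if $e\in\partial A$. By the last term of (5) and by (7), it changes by at most $2\Delta\bar x_e/\nu$. Conditional on the past, line 6 misses such an arc with probability at most $\exp(-cL\bar x_e/\nu)$.

Fix an arc and a starting iteration. Let $Z$ be the running sum of $\bar x_e$ over the subsequent iterations in which $e\in\partial A$. Then
$$\mathbf 1[e\text{ has not been drawn}]\cdot\exp(cLZ/\nu)$$
is a nonnegative supermartingale. For (6) to fail, $Z$ must exceed $\nu/2$ without $e$ being drawn. By the maximal inequality, this has probability at most $e^{-cL/2}$. A union bound over arcs and starting iterations establishes (6) w.h.p.

By (9), building the trees, finding the sets and preparing the draws take $\tilde O(n^2)$ time in total. The number of draws is $\tilde O(n+1/\nu)=\tilde O(N)$.

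It remains to bound the overwrites. Let $\mathrm{TV}$ denote total variation over the whole run. Both $\ln Q$ and $\nu|g|\ln Y_g$ have nonnegative derivatives in each $r_e$, and these derivatives sum to at most $x_e$. Therefore
$$\mathrm{TV}(\ln Q)+\nu\sum_g|g|\,\mathrm{TV}(\ln Y_g)\le2\Delta\sum_{\text{iterations}}\hat x(A)=\tilde O(1).$$
By Step 1, the logarithm of a true quantity moves by more than $3\eta-2\eta=\eta$ between successive settings of its copy. An overwrite of $\bar Y_g$ costs $\tilde O(|g|)$, so these overwrites cost $\tilde O(1/(\nu\eta))=\tilde O(N)$ in total. There are $\tilde O(1)$ overwrites of $\bar Q$, each costing $\tilde O(N)$.

**Step 4: The output.** If line 2 returns, all loads are at most $Q\le200$, and Step 2 bounds $V$.

Suppose instead that line 4 returns. Divide the tree weights by $5q$ and treat $\mathrm{ex}_{\bar x}$ as supplies and demands. By the max-flow min-cut theorem, all but $\omega$ of the supply can be routed in the tree. We compute this routing by (T3) in $\tilde O(n^2)$ time. The routed demand $y$ satisfies
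$$\|\mathrm{ex}_{\bar x}-y\|_1\le2\omega,\qquad|y(A)|\le\frac{\hat x(A)}{5q}\le\frac{\bar x(\partial A)}5\quad\text{for all }A.$$
Hence (T2) routes $y$ with congestion at most $2/5$ in the undirected graph with capacities $\bar x$. Subtract this routing from $\bar x$. By (7), the result $x'$ satisfies
$$x/2\le x'\le2x,\qquad\|\mathrm{ex}_{x'}\|_1\le2\omega.$$

Since line 2 did not return, $Q\ge80$. Hölder's inequality gives $\sum_gu_g\le N^{1/L}/Q\le1/40$, and by definition $\sum_gu_gY_g=1$. Put $s_e=\delta_e(z_e+2)=r_e+2+2w_e/|g|$. From (3), (4) and (5),
$$\ell(x)\le\sum_g(u_g+2\nu|g|)\le\frac1{20},$$
$$\sum_ex_es_e^+\ge\sum_gu_g(Y_g-2)\ge\frac{19}{20},\qquad\sum_ex_es_e^-\le\sum_g(u_g+\nu|g|)+\nu N\le\frac1{20}.$$
Consequently $\ell(x')\le1/10$ and $s\cdot x'\ge3/8$. It follows that
$$(b+2)\cdot x'\ge s\cdot x'-2\ell(x')-5n\|\mathrm{ex}_{x'}\|_1\ge\frac38-\frac15-\frac1{40}=\frac3{20}.$$

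Now delete the root arcs, and let $X$ be the total flow they carried. This raises $(b+2)\cdot x'$ by $(4n-2)X$. Then discard the acyclic part by (T3). It consists of simple paths of total weight at most $\omega+X/2$, and the sum of $b_e+2$ along each is at most $4(n-1)$. The net loss is therefore at most $4n\omega=1/100$. The remaining circulation $x^\circ\le x'$ has $(b+2)\cdot x^\circ>1/10\ge\ell(x^\circ)$, as required. ∎

### C. Allowing Large Gains

The number of iterations above depends on the upper bound on the gains. Scaling removes this dependence, and each scale only adds a constant to the loads.

**Proposition 3.** *Let $\max(n,100)\le U\le n^{O(1)}$. Suppose a network has $N\le U$ arcs, $|b_e|\le U$ and $w_e\ge1/U$. In time $\tilde O(N+n^2)$ one can find w.h.p. a profitable circulation, or a vector $V$ with all loads at most $\Lambda=1000\log_2U$.*

*Proof.* Set aside the arcs with $w_e>U^4$, and start with $V=0$. For $\sigma=U2^{-k}$, where $k=0,\dots,\lceil3\log_2U\rceil$, apply Proposition 2 with
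$$b'_e=\frac2\sigma\big(\min(r_e,2\sigma)-\sigma\big)\le2,\qquad w'_e=\frac2\sigma w_e.$$
We have $b'_e+2\le2r_e/\sigma$, and $r\cdot x=b\cdot x$ for circulations. So any circulation returned is profitable for the original network.

If a vector $V'$ is returned, replace $V$ by $V+\sigma V'/2$. For an arc from $i$ to $j$,
$$r_e^{\rm new}-\sigma=(r_e-2\sigma)^++\frac\sigma2\big(b'_e+V'(i)-V'(j)\big).$$
Hence, for every group,
$$\sum_{e\in g}\frac{(r_e^{\rm new}-\sigma)^+}{w_e}\le\sum_{e\in g}\frac{(r_e-2\sigma)^+}{w_e}+200.$$
The sum on the right is zero in the first phase.

At all times $\|V\|_\infty\le5nU$, so $|r_e|\le11U^2$ and every call has polynomially bounded data. At the end $\sigma\le U^{-2}$, so removing the shift $\sigma$ adds at most $1$ to each load. The arcs set aside also add at most $1$. The loads are thus at most $200(3\log_2U+2)+2\le\Lambda$. ∎

### D. Reaching Arbitrary Accuracy

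We now apply Proposition 3 to residual networks. The residual capacities are placed in a single additional group, so that the factor $\Lambda$ multiplies only the remaining error.

**Proposition 4.** *Let a network have $N$ arcs, with $N,|b_e|,1/w_e,1/\epsilon\le n^{O(1)}$. In time $\tilde O((N+n^2)/\epsilon^2)$ one can find w.h.p. a profitable circulation, or a vector $V$ with all loads at most $1+4\epsilon$.*

*Proof.* Take $U$ to be a sufficiently large fixed power of $n$. Let $\Lambda$ be as in Proposition 3, and put $J=\lceil2\Lambda\ln(2/\epsilon)\rceil$. Given a probability vector $u$ on the groups, define capacities $\kappa_e=u_g/w_e$, so that $\ell(\kappa)=1$.

For a circulation $x$ and numbers $\Gamma,\rho>0$, the *auxiliary network* has up to three copies of each arc $e$:

- a forward copy with gain $b_e$ and weight $\Gamma/(\kappa_e-x_e)$, if $x_e<\kappa_e$;
- a reversed copy with gain $-b_e$ and weight $\Gamma/x_e$, if $x_e>0$;
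- an extra copy with gain $b_e$ and weight $\rho w_e$.

All forward and reversed copies form one group. The extra copies are grouped as in the original network.

> **Algorithm 2: One round for a given $u$**
>
> 1. Set $x=0$.
> 2. Let $d=1+2\epsilon-b\cdot x$. If $d\le\epsilon$, return $x$.
> 3. Apply Proposition 3 to the auxiliary network with $\Gamma=d/(2\Lambda)$ and $\rho=\Gamma J/\epsilon$.
> 4. If it gives a vector $V$, return $V$ and $W=\Lambda\rho$.
> 5. Otherwise scale the profitable circulation to have gain $\Gamma$. Add its forward and extra flows to $x$, subtract its reversed flows, and go to line 2.

Each execution of line 5 multiplies $d$ by $1-1/(2\Lambda)$, so there are at most $J$ of them. By profitability, the scaled circulation puts at most $\kappa_e-x_e$ on a forward copy and at most $x_e$ on a reversed copy. Its extra part $y$ has $\ell(y)\le\Gamma/\rho=\epsilon/J$. Thus $x$ remains a nonnegative circulation, and $\max(\kappa,x)$ increases by at most $y$. Since $\ell$ is monotone and subadditive, $\ell(\max(\kappa,x))\le1+\epsilon$ throughout.

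This has two consequences. All auxiliary weights are at least $\epsilon\min_ew_e/(4\Lambda)\ge1/U$, so Proposition 3 applies. Also, a circulation returned in line 2 is profitable.

**Case 1: Some round returns a circulation.** We return it.

**Case 2: Every round returns in line 4.** The extra groups give $\mathrm{load}_g(V)\le W$. The group of forward and reversed copies gives
$$\sum_e\big[(\kappa_e-x_e)^+r_e^++x_er_e^-\big]\le\Lambda\Gamma=d/2.$$
Moreover, $\kappa_er_e^+\le x_er_e+x_er_e^-+(\kappa_e-x_e)^+r_e^+$. Summing over $e$ and using $d/2=\epsilon W/J$, we obtain
$$\sum_gu_g\,\mathrm{load}_g(V)\le b\cdot x+\frac d2=1+2\epsilon-\frac{\epsilon W}J.\tag{10}$$

We run $T=\lceil J\epsilon^{-2}\ln U\rceil$ rounds, choosing $u$ as follows. Start with $v_g=1$. In round $k$, take $u$ proportional to $v$, obtain $(V_k,W_k)$, and multiply each $v_g$ by $1+\epsilon\,\mathrm{load}_g(V_k)/W_k$. Let $\Sigma=\sum_k1/W_k$. By (10), at the end
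$$\sum_gv_g\le U\exp\big(\epsilon(1+2\epsilon)\Sigma-\epsilon^2T/J\big)\le\exp\big(\epsilon(1+2\epsilon)\Sigma\big).$$
On the other hand, $1+\epsilon z\ge(1+\epsilon)^z$ for $z\in[0,1]$, so
$$\ln v_g\ge\ln(1+\epsilon)\sum_k\mathrm{load}_g(V_k)/W_k.$$
Loads are convex in $V$. Hence the average $V=\Sigma^{-1}\sum_kV_k/W_k$ has all loads at most $\epsilon(1+2\epsilon)/\ln(1+\epsilon)\le1+4\epsilon$.

The total number of calls to Proposition 3 is at most $TJ=\tilde O(\epsilon^{-2})$. ∎

*Proof of Theorem 1.* We first bracket $C^*$. Let $\beta$ be the least number such that the pairs $(i,j)$ with $m_{ij}+w_j(1)\le\beta$ contain a directed cycle, possibly a loop. Sorting and binary search find $\beta$ in $\tilde O(n^2)$ time. Following this cycle with period $1$ costs at most $\beta$, which is optimal if $\beta=0$.

Conversely, every strategy has $c_i\ge\frac1n\sum_jp_{ij}(m_{ij}+w_j(1))$. The flow $\pi_ip_{ij}$ decomposes into simple cycles of total weight at least $1/n$. Each contains a pair with $m_{ij}+w_j(1)\ge\beta$. Hence
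$$\beta/(n^2R)\le C^*\le\beta.$$

To test a value $\lambda>0$, divide all $m_e$ and $w_e$ in Section IV-A by $\lambda$. Delete the arcs with $m_e+w_e>n^2R/\epsilon$. Apply Proposition 4 to the remaining arcs, with gains $t_e-m_e$ and weights $w_e+\epsilon$. This takes $\tilde O(n^2K/\epsilon^2)$ time. A profitable circulation has $\mathrm{cost}(x)\le t\cdot x$ in the scaled units.

Suppose a vector is returned instead. By (1) and $t_e\ge1$, every circulation on the remaining arcs satisfies
$$t\cdot x\le(1+4\epsilon)\big(\mathrm{cost}(x)+\epsilon\,t\cdot x\big),$$
so $\mathrm{cost}(x)\ge(1-5\epsilon)\,t\cdot x$. Now take any circulation with $t\cdot x=1$ and $\mathrm{cost}(x)\le1$. Since $\sum_e(m_e+w_e)x_e\le n$, the deleted arcs carry flow at most $\epsilon/(nR)$. Removing the simple cycles through them loses time at most $\epsilon$ and does not raise the cost. Thus $\mathrm{cost}(x)\ge1-6\epsilon$. By Proposition 1(a), $C^*\ge(1-7\epsilon)\lambda$ in the original units.

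Bisection on $\ln\lambda$ uses $O(\log n)$ tests. It ends with a value $\lambda$ such that $C^*\ge(1-7\epsilon)\lambda$, and with a circulation whose ratio of cost to time is at most $(1+\epsilon)\lambda$. Proposition 1(b) converts this circulation into a strategy of cost at most
$$\frac{(1+3\epsilon)(1+\epsilon)}{1-7\epsilon}\,C^*\le(1+20\epsilon)C^*.$$
Since $K=\tilde O(1/\epsilon)$, the total time is $\tilde O(n^2/\epsilon^3)$. ∎

### E. Solving the Min-Max Problem

Theorem 1 does not use the subproblem of [1], but that subproblem can also be solved optimally. It asks for
$$\min\Big\{\max_jw_jp_j+\sum_j\theta_jp_j\ :\ p_j\ge\alpha,\ \sum_jp_j=1\Big\}.\tag{11}$$
In [1] it is solved in $O(n^2\log n)$ time under the condition $\alpha\le w_{\min}/(nw_{\max})$.

For $v\ge\alpha w_{\max}$, *filling at level $v$* starts from $p_j=\alpha$. It then raises the entries up to $v/w_j$, in nondecreasing order of $\theta_j$, until they sum to one.

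**Proposition 5.** *Assume $w_j>0$ for all $j$ and $0\le\alpha\le1/n$. Let $\lambda_0$ solve $\sum_j(\lambda_0-\theta_j)^+/w_j=1$, and put*
$$I=\{j:\theta_j<\lambda_0\},\qquad v_1=\frac{1-\alpha(n-|I|)}{\sum_{j\in I}1/w_j}.$$
*Filling at level $\max(v_1,\alpha w_{\max})$ solves (11), and can be done in $O(n)$ time.*

*Proof.* We minimize $v+\theta\cdot\mathbf p$ subject to $\alpha\le p_j\le v/w_j$ and $\sum_jp_j=1$. These constraints force $v\ge\alpha w_{\max}$, and filling is optimal for each feasible $v$. By the definition of $\lambda_0$,
$$v+\theta\cdot\mathbf p=\lambda_0+\sum_{j\in I}(\lambda_0-\theta_j)\Big(\frac v{w_j}-p_j\Big)+\sum_{j\notin I}(\theta_j-\lambda_0)p_j.$$

**Case 1: $v_1\ge\alpha w_{\max}$.** Filling at level $v_1$ gives $p_j=v_1/w_j$ on $I$ and $p_j=\alpha$ elsewhere. This minimizes every term.

**Case 2: $v_1<\alpha w_{\max}$.** For each $v\ge\alpha w_{\max}$, filling ends within $I$, so the last sum is constant. With the indices in filling order,
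$$\frac v{w_j}-p_j=\min\Big\{\frac v{w_j}-\alpha,\ \Big(\sum_{l\le j}\Big(\frac v{w_l}-\alpha\Big)-1+n\alpha\Big)^+\Big\}.$$
This is nondecreasing in $v$, so $v=\alpha w_{\max}$ is optimal.

Both $\lambda_0$ and the last entry filled are found by the median method for continuous knapsack problems [23]. Evaluate the relevant monotone sum at the median of the remaining $\theta_j$, discard half of them, and carry their partial sums forward. This takes $O(n)$ time. ∎

## V. Lower Bound

**Proposition 6.** *Any algorithm that returns a $2$-optimal stationary strategy with probability at least $2/3$ reads $\Omega(n^2)$ migration costs in the worst case, even when $R=1$.*

*Proof.* Let every attack take longer than one period, so that all losses vanish. Choose a uniformly random pair $\{i,j\}$ of distinct configurations. Set $m_{ij}=m_{ji}=1$, and set all other costs to $6$. Then $C^*=1$.

In any recurrent class of a $2$-optimal strategy, at least $4/5$ of the migrations are between $i$ and $j$. The output therefore identifies the pair. Finding one marked item among $\binom n2$ with probability $2/3$ requires $\Omega(n^2)$ queries. ∎

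## VI. Conclusion

When $1/\epsilon$ and the ratio of the period bounds are polynomial in $n$, the joint migration and timing problem of [1] can be solved to relative error $\epsilon$ in randomized time $\tilde O(n^2/\epsilon^3)$. For fixed accuracy, this matches the time needed to read the migration costs, up to logarithmic factors. The result is asymptotic: the logarithmic factors are large, and we have not implemented the algorithm. We leave open the best dependence on $\epsilon$ and the extension to the general-sum attackers of [2].
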